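# The Exact Price of Higher-Order Approximations in Diffusion Models With Latent Factors

Claude

*Autonomous unpublished manuscript*

Fan and Zhang found that Stanton's higher-order differences reduce discretization bias at the cost of a variance factor that grows almost exponentially with the order. We ask whether such a cost binds every estimator. The observed series is a stationary sum of an unknown number of latent factors with linear drifts, mean-reversion speeds in a known range $(0,K]$, and unspecified stochastic volatilities. Under moment, short-memory, and continuity conditions on the volatilities, we find the exact asymptotic minimax risk for the integrated variance when the sampling interval $\Delta$ tends to 0 at any speed. With $n$ observations, it is the classical efficiency bound times an explicit factor $V(A_n)$, where $A_n\sim K\Delta\log n/(2\pi)$, $V(0)=1$, and $V(A)\sim e^{2A}/(2A^2)$ for large $A$. A new difference scheme attains this risk. For fixed $\Delta$, under Hölder smoothness $s$ and mixing and moment conditions, we also find the pointwise minimax rates for the drift and squared diffusion functions. The usual regression rate is attainable if and only if $K\Delta\le 2\log\cot\{\pi s/(4s+2)\}$.

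KEY WORDS: Asymptotic efficiency; Discretization bias; Latent factor; Minimax risk; Stochastic volatility; Variance inflation.

## 1. INTRODUCTION

Suppose that a stationary process $X$ is recorded at times $0,\Delta,\ldots,n\Delta$ and that we wish to learn its instantaneous mean and variance. In the one-factor model

$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t, \tag{1}$$

Stanton (1997) combined differences over $k$ lags to reduce the discretization bias to $O(\Delta^k)$. Fan and Zhang (2003) computed the resulting variance inflation factors, which grow like $4^k$ up to a power of $k$. Their calculation concerns one family of formulas and does not say what the best estimator must pay.

When (1) holds, higher lags can be avoided. Kessler (1997) corrected the one-step moments in parametric models. Gobet, Hoffmann, and Reiß (2004) and Chorowski (2018) obtained optimal nonparametric rates from the one-step transition operator, and Nickl (2024) established consistency in a multivariate model. These methods rely on the observed series being Markov, an assumption that Fan and Zhang regarded as uncertain for financial data. Stanton's differences do not rely on it. We therefore study their price in the model

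$$X_t=\alpha+\sum_{j=1}^d Z_{j,t},\qquad dZ_{j,t}=-\kappa_jZ_{j,t}\,dt+dM_{j,t},\qquad 0<\kappa_j\le K, \tag{2}$$

for $t\in\mathbb R$. The $M_j$ are continuous and have martingale increments for a common filtration $(\mathcal F_t)$, with $d[M_j,M_k]_t=c^{jk}_t\,dt$. The processes $Z_j$ and $c^{jk}$ are jointly stationary and square integrable. Only $X$ is observed. The bound $K$ is known, whereas $d$, $\alpha$, the speeds $\kappa_j$, and the law of the volatilities are unknown.

Model (2) contains the stationary Vasicek and Cox–Ingersoll–Ross models. It also contains the stationary affine models (Dai and Singleton 2000) whose mean-reversion matrix is diagonalizable with eigenvalues in $(0,K]$. Write $\mu_t=-\sum_j\kappa_jZ_{j,t}$ and $c_t=\sum_{j,k}c_t^{jk}$. Our targets are

$$\bar c=\frac1{n\Delta}\int_0^{n\Delta}c_t\,dt,\qquad \mu(x)=E(\mu_t\mid X_t=x),\qquad \sigma^2(x)=E(c_t\mid X_t=x).$$

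The last two are the functions that Stanton's regressions aim at, and they are the mimicking coefficients of Gyöngy (1986). The function $\mu$ can be nonlinear even though the latent drifts are linear.

Two questions arise. Does variance inflation bind every estimator, and if so, how large is it? And how coarse can the sampling be before nonparametric rates suffer?

We answer the first question with an exact constant. As $n\to\infty$ and $\Delta\to0$, and under the volatility conditions of Section 3, the minimax mean squared error for $\bar c$ is the classical value $2Ec_0^2/n$ multiplied by $V(A_n)$, where $A_n\sim K\Delta\log n/(2\pi)$ and

$$V(A)=1+\int_0^AG(a)^2\,da,\qquad G(a)=\frac{e^a}{a}-\frac{\sinh a}{a^2}. \tag{3}$$

Thus exponential inflation is a property of the problem, and it can be avoided exactly when $\Delta\log n\to0$. We answer the second question at fixed $\Delta$, under the conditions of Section 4. With two derivatives, for example, the regression rate survives exactly when $K\Delta$ is at most $2\log\cot(\pi/5)\approx.64$.

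The classical bound for integrated variance comes from fixed-span asymptotics, in which the drift is negligible (Clément, Delattre, and Gloter 2013). Jacod and Reiß (2014) showed how jumps alter the minimax rate. Here the loss comes from mean reversion alone. The closest analytic work concerns the extrapolation of analytic functions (Demanet and Townsend 2019) and of completely monotone functions (Brown and Grabovsky 2024). The latter authors found an arcsine exponent of the same kind as our exponent at fixed $\Delta$. Their problem is deterministic. We know of no earlier efficiency bound of the form (3), nor of the threshold in Section 4.

Section 2 constructs the difference scheme. Section 3 gives the exact minimax risk, Section 4 treats the drift and diffusion functions, and Section 5 concludes. The proofs are in the Appendix.

## 2. HIGHER-ORDER APPROXIMATIONS

### 2.1 A Scheme With a Continuous Order

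Put $D_i=X_{i\Delta}-X_{(i-1)\Delta}$ and $u_j=e^{-\kappa_j\Delta}$. For weights with generating function $b(u)=\sum_{l\ge0}b_lu^l$, model (2) gives

$$\Delta^{-1}\sum_{l\ge0}b_l\,E(D_{i+l+1}\mid\mathcal F_{i\Delta})=-\sum_j\kappa_jZ_{j,i\Delta}\frac{b(u_j)}{g(u_j)},\qquad g(u)=\frac{-\log u}{1-u}. \tag{4}$$

A good scheme keeps $b$ close to $g$ on $[e^{-K\Delta},1)$ and keeps $\sum b_l^2$ small. Stanton's scheme is the Taylor polynomial $b(u)=\sum_{i=1}^k(1-u)^{i-1}/i$, for which $\sum b_l^2$ is the factor $V_1(k)$ of Fan and Zhang.

Set

$$\rho=\tanh(K\Delta/2),\qquad \beta=\arcsin\rho,\qquad z=\frac{1+u}{1-u}.$$

For a real order $m\ge0$, define

$$Q(z)=\cosh\{m\arccos(\rho z)\},\qquad J(z)=\frac12\int_{-1}^1\frac{1+t}{Q(t)}\,\frac{Q(z)-Q(t)}{z-t}\,dt,$$

and

$$b(u)=1-J(z),\qquad \Omega(u)=1+(z-1)J(z)=\sum_{l\ge0}\Omega_lu^l. \tag{5}$$

The $b_l$ will weight increments, and the $\Omega_l$ will weight products of increments. Note that $\Omega_0=1$.

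Formula (5) is an instance of Hermite's interpolation formula. The order $m=0$ gives the first difference, and replacing $Q(z)$ by $(1+z)^{1-k}$ gives Stanton's scheme. Our $Q$ is a Chebyshev function of imaginary degree, which spreads the interpolation points over the whole range of speeds.

### 2.2 Bias and Variance Factors

Write $N_m=e^{m\beta}/(1+m\beta)$.

**Theorem 1.** The functions $b$ and $\Omega$ are analytic in the unit disc and have real coefficients. For a constant $C$ depending only on an upper bound for $K\Delta$, the following hold.

(a) $|b(u)|+|\Omega(u)|\le CN_m$ for $|u|<1$. In particular, $\sum_l(b_l^2+\Omega_l^2)\le CN_m^2$.

(b) $|b(u)-g(u)|\le C\rho N_me^{-\pi m/2}$ for $e^{-K\Delta}\le u<1$.

(c) If $m\to\infty$ and $\Delta\to0$, then

$$1+\tfrac12\sum_{l\ge1}\Omega_l^2\sim V(m\beta)\asymp N_m^2,$$

and $\sum_{l>L}\Omega_l^2=o(N_m^2)$ whenever $L/m\to\infty$.

For small $\Delta$, each unit of order divides the bias bound by nearly $e^{\pi/2}$, while the variance depends on the order only through $m\beta\approx mK\Delta/2$. Table 1 gives some values of $V$. From (3), $V(A)=1+A+O(A^2)$ near 0, and $V(A)\sim e^{2A}/(2A^2)$ as $A\to\infty$.

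*Table 1. The Variance Inflation Factor (3), Rounded*

| $A$ | 0 | .5 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|---|
| $V(A)$ | 1.0 | 1.6 | 2.5 | 7.0 | 24 | 96 |

## 3. UNAVOIDABLE VARIANCE INFLATION

Write $\|\cdot\|_q$ for the $L^q$ norm. Fix $K>0$, $B\ge1$, and $H\in(0,1]$. Let $\mathcal P$ consist of all models (2), with any finite $d$, for which $\|c_0\|_2>0$ and

(V1) $\sum_{j,k}\|c_0^{jk}\|_2\le B\|c_0\|_2$;

(V2) $\sum_{j,k}\{\int_{\mathbb R}|\operatorname{cov}(c^{jk}_0,c^{jk}_t)|\,dt\}^{1/2}\le B\|c_0\|_2$;

(V3) $\|c_t-c_0\|_2\le B|t|^H\|c_0\|_2$ for all $t$.

These conditions allow correlated factors, leverage, and rough volatility. Our estimator is

$$\hat c=\frac1{n\Delta}\sum_{i=1}^n\sum_{l=0}^{i-1}\Omega_lD_iD_{i-l},\qquad m=\frac{\log n}{\pi}. \tag{6}$$

It has the form of a realized kernel (Barndorff-Nielsen, Hansen, Lunde, and Shephard 2008), with weights that depend only on $n$ and $K\Delta$.

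**Theorem 2.** Let $n\to\infty$ and $\Delta=\Delta_n\to0$, and put $A_n=\pi^{-1}\beta\log n$.

(a) With the infimum taken over all estimators based on $X_0,\ldots,X_{n\Delta}$,

$$\inf_{\tilde c}\,\sup_{\mathcal P}\,\frac{n\,E(\tilde c-\bar c)^2}{2Ec_0^2}=V(A_n)\{1+o(1)\}, \tag{7}$$

and the estimator (6) attains this value.

(b) Fix $\varepsilon_0>0$ and a speed $\kappa_1\in(0,K]$. Relation (7) remains true when $\mathcal P$ is reduced to the models with independent Gaussian factors of constant volatility in which the first factor has speed $\kappa_1$ and $\sum_{j\ge2}c^{jj}\le\varepsilon_0c^{11}$.

No condition is placed on the span $n\Delta$. There are three regimes.

- If $\Delta\log n\to0$, then nothing is lost. By comparison, the realized variance has a bias of order $\Delta$ and needs $n\Delta^2\to0$ to be efficient.
- If $K\Delta\log n\to2\pi A$, then the root-$n$ rate survives and the risk is multiplied by exactly $V(A)$.
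- If $\Delta\log n\to\infty$, then no estimator has mean squared error $O(1/n)$ uniformly.

*Remark 1.* By part (b), the full price is due as soon as one allows a Vasicek model to be contaminated by factors that carry an arbitrarily small fixed share of the variance rate. The price comes from not knowing how many factors there are. The lower bound is not asserted for bounded $d$.

## 4. NONPARAMETRIC ESTIMATION AT A FIXED SAMPLING INTERVAL

### 4.1 Conditions and Estimators

Fix $\Delta$, $K$, $s>0$, and a point $x_0$. Let $\|\cdot\|_{(s)}$ be the Hölder norm of order $s$ on $I=[x_0-1,x_0+1]$, and put $U_l=X_{l\Delta}-\alpha$. Let $\mathcal Q$ consist of all models (2), with any finite $d$, that satisfy the following conditions.

(F1) $X_0$ has a density $p$ with $p(x_0)\ge1/B$. With $\zeta_j(x)=E(Z_{j,0}\mid X_0=x)p(x)$,

$$\|p\|_{(s)}+\sum_j\Big(\|\zeta_j\|_{(s)}+\int_{\mathbb R}|\zeta_j|\Big)\le B.$$

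(F2) The maximal correlation between $(U_i)_{i\le0}$ and $(U_i)_{i\ge l}$ is at most $Bl^{-3}$ for $l\ge1$.

(F3) For $i\ge1$, the pair $(X_0,X_{i\Delta})$ has a density $p_i$. For all $x,x'\in I$, $l\in\mathbb Z$, and finite sequences with $\sum a_k^2\le1$, the following are at most $B$:

$$EU_0^4,\quad E(U_l^4\mid X_0=x),\quad E\Big\{\Big(\sum_{k\ge0}a_kU_k\Big)^2\Bigm| X_0=x\Big\},\quad p_i(x,x')E(1+U_l^2\mid X_0=x,X_{i\Delta}=x').$$

We have $\mu p=-\sum_j\kappa_j\zeta_j$. Itô's formula and stationarity give $E\{\varphi(X_0)\mu_0+\frac12\varphi'(X_0)c_0\}=0$ whenever $\varphi'$ is smooth with compact support. Hence

$$\sigma^2(x)p(x)=2E[\mu_0\,1\{X_0\le x\}], \tag{8}$$

an identity used by Aït-Sahalia (1996) in the one-factor case. These formulas specify the continuous versions of $\mu$ and $\sigma^2$ near $x_0$.

Let $n'=\lfloor n/2\rfloor$. With the weights $b_l=b_l(m)$ of (5), form the synthetic responses

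$$Y_i(m)=\Delta^{-1}\sum_{l=0}^{n'-1}b_l(m)D_{i+l+1},\qquad i=1,\ldots,n'.$$

We use a high order for coarse features of the drift, where data are plentiful, and a low order for fine features. A similar allocation across levels underlies multilevel Monte Carlo (Giles 2008).

Let $\psi$ be a bounded kernel on $[-1,1]$ with integral 1 and vanishing moments of orders $1,\ldots,\lfloor s\rfloor$. Put $h_k=2^{-k}$, $\psi_k(x)=h_k^{-1}\psi\{(x-x_0)/h_k\}$, $\chi_0=\psi_0$, and $\chi_k=\psi_k-\psi_{k-1}$. Let $\Lambda_k=nh_k^{2s+1}$, and let $k_n$ be the largest $k$ with $\Lambda_k\ge1$. Define

$$\omega=1-\frac{2\beta}\pi=\frac4\pi\arctan e^{-K\Delta/2}.$$

Take $m_k=\pi^{-1}\log\Lambda_k$. In the single case $\omega=2s/(2s+1)$, add $\pi^{-1}\log(1+\log\Lambda_k)$ to $m_k$. With $\hat p=\max\{1/B,\ \sum_{i=1}^{n'}\psi_{k_n}(X_{i\Delta})/n'\}$, set

$$\hat\mu=\frac1{n'\hat p}\sum_{i=1}^{n'}\sum_{k=0}^{k_n}\chi_k(X_{i\Delta})Y_i(m_k),\qquad \hat\sigma^2=\frac2{n'\hat p}\sum_{i=1}^{n'}1\{X_{i\Delta}\le x_0\}\,Y_i\Big(\frac{\log n}\pi\Big). \tag{9}$$

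### 4.2 Minimax Rates

**Theorem 3.** Let $B$ be sufficiently large, depending on $(s,K,\Delta)$. For either target $\tau=\mu(x_0)$ or $\tau=\sigma^2(x_0)$, as $n\to\infty$,

$$\inf_{\tilde\tau}\sup_{\mathcal Q}E(\tilde\tau-\tau)^2\asymp n^{-2s/(2s+1)}+\frac{n^{-\omega}}{\log^2n},$$

and the estimators (9) attain this rate. In particular, the rate $n^{-2s/(2s+1)}$ is attainable if and only if

$$K\Delta\le2\log\cot\frac{\pi s}{4s+2}. \tag{10}$$

Condition (10) plays the role of a Nyquist criterion. For $s=2$, it asks that the half-life of the fastest factor be at least about 1.1 sampling intervals.

*Remark 2.* The slower rates of Gobet et al. (2004) concern one-factor models with general nonlinear drift. Their conditional means typically involve unbounded speeds, so those models lie outside (2).

## 5. CONCLUSION

In the latent-factor model (2), the warning of Fan and Zhang applies to every estimator. The unavoidable inflation is exponential, but it is governed by $K\Delta\log n$, and the scheme (5) pays no more than this as $\Delta\to0$. At a fixed interval satisfying (10), the same scheme removes the discretization bias with no loss in the nonparametric rate. Adaptation to an unknown $K$ and factors with complex speeds are not treated here.

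## APPENDIX: PROOF OF THEOREMS

The letter $C$ denotes constants that do not depend on $n$, $m$, $d$, or the particular model. In Sections A.1–A.3 they are also uniform for bounded $\Delta$. We write $N$ for $N_m$.

On the circle $u=e^{\mathrm i\theta}$ we have $z=\mathrm iy$ with $y=\cot(\theta/2)$. Angle brackets denote the average over $\theta\in(-\pi,\pi]$, under which $y$ is standard Cauchy. Put $\tilde y=\beta^{-1}\operatorname{arsinh}(\rho y)$.

### A.1 Proof of Theorem 1

For $z\notin[-1,1]$,

$$g(u)=\frac{z+1}2\int_{-1}^1\frac{dt}{z-t}=1+\frac12\int_{-1}^1\frac{1+t}{z-t}\,dt. \tag{A.1}$$

On the circle, $(z-1)g=\frac12(1-z^2)\log u$ is purely imaginary. Let $S(a)=\sinh(a)/a=\frac12\int_{-1}^1e^{at}dt$, so that

$$G(a)=S(a)+S'(a)=\frac12\int_{-1}^1(1+t)e^{at}\,dt\asymp\frac{e^a}{1+a},\qquad a\ge0.$$

**Lemma A.1.** For $A\ge0$ and $z=\mathrm iy\ne0$, let

$$\Phi_A(y)=\operatorname{Re}\frac12\int_{-1}^1\frac{(1+t)(z-1)}{z-t}\,e^{A(t-z)}\,dt.$$

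Then $\Phi_A(y)=\int\cos(ay)\,\eta_A(da)$ for a positive measure $\eta_A$ on $[0,A]$ of mass at most $Ce^A/(1+A)$, and

$$\langle\Phi_A^2\rangle=\int S\,d\eta_A=V(A)\asymp\frac{e^{2A}}{(1+A)^2}.$$

Moreover, $\langle\Phi_A(\tilde y)^2\rangle/V(A)\to1$ as $\Delta\to0$, uniformly in $A$.

*Proof.* By (A.1), $\Phi_0=\operatorname{Re}\{(z-1)(g-1)\}=1$. Differentiation gives $\partial_A\Phi_A=G(A)(\cos Ay-y\sin Ay)$. Integrating in $A$, by parts in the sine term, gives the representation with

$$\eta_A(da)=(S-S'')(a)1_{[0,A]}(a)\,da+G(A)\,\delta_A(da).$$

This measure is positive because $S-S''=\frac12\int(1-t^2)e^{at}dt$. Its mass is $1+\int_0^AG$.

Extend $S$ from $[-A,A]$ by $S(A)e^{A-|a|}$. Applying $1-d^2/da^2$ to the extension gives $\eta_A$ plus its reflection. This operator has Green function $\frac12e^{-|a|}$, so for $0\le a\le A$,

$$S(a)=\int\tfrac12\big(e^{-|a-a'|}+e^{-a-a'}\big)\,\eta_A(da')=\langle\cos(ay)\,\Phi_A(y)\rangle.$$

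Hence $\langle\Phi_A^2\rangle=\int S\,d\eta_A=\int_0^A(S^2+S'^2)+S(A)^2=V(A)$.

Finally, the density of $\tilde y$ tends pointwise to the Cauchy density, and hence in $L^1$. Since $\Phi_A^2\le CV(A)$, the last claim follows. ∎

The boundary values of $\arccos$ on the two sides of $[1,\infty)$ are imaginary and differ only in sign. Therefore $Q$ is analytic off $(-\infty,-1/\rho]$, and $|Q|\le1$ on $[1/\rho,\infty)$. Also $|Q(z)|\le e^{\pi m/2}$ for $\operatorname{Re}z\ge0$. It follows that $b$ and $\Omega$ are analytic in the disc, and they are real for real $u$.

For $|t|\le1$ we have $\beta-\arcsin(\rho t)\ge\rho(1-t)$, so $2Q(t)\ge\exp\{\pi m/2-m\beta+m\rho(1-t)\}$. Since $\rho\asymp\beta$,

$$\int_{-1}^1\frac{dt}{Q(t)}\le CNe^{-\pi m/2}. \tag{A.2}$$

*Part (a).* It suffices to show that $|(1+z)J(z)|\le CN$ for $\operatorname{Re}z\ge0$. This function is bounded and analytic there, so we may take $z$ imaginary.

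Where $|z-t|\ge1/4$, we have $1+|z|\le9|z-t|$, and (A.2) bounds the contribution by $CN$. Where $|z-t|<1/4$, the segment from $t$ to $z$ lies in the disc $|\zeta|<1/4$, in which the derivative of $\arccos(\rho\zeta)$ has modulus at most $2\rho$. On that segment,

$$|Q'|\le4m\rho e^{m\rho/2}Q(t)\le CN\,Q(t),$$

which bounds the remaining contribution.

*Part (b).* By (5) and (A.1),

$$g-b=\frac{Q(z)}2\int_{-1}^1\frac{1+t}{(z-t)Q(t)}\,dt. \tag{A.3}$$

For $u\in[e^{-K\Delta},1)$ we have $z\ge1/\rho$, so $|Q(z)|\le1$ and $z-t\ge(1-\rho)/\rho$. Now apply (A.2).

*Part (c).* Let $\Phi=\operatorname{Re}\Omega$ on the circle, so that $\langle\Phi^2\rangle=1+\frac12\sum_{l\ge1}\Omega_l^2$. Since $\Omega=z-(z-1)g+(z-1)(g-b)$, formula (A.3) gives

$$\Phi(y)=\operatorname{Re}\frac12\int_{-1}^1\frac{(1+t)(z-1)}{z-t}\,\frac{Q(z)}{Q(t)}\,dt.$$

Put $A=m\beta$ and $\tilde t=\beta^{-1}\arcsin(\rho t)$. Uniformly in $t$,

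$$Q(\mathrm iy)/Q(t)=e^{A(\tilde t-\mathrm i\tilde y)}\{1+o(1)\},\qquad \tilde t-t\to0,\qquad d\tilde t/dt\to1.$$

For fixed $y\ne0$ we also have $\tilde y\to y$. Changing variables to $\tilde t$ and using $\int_{-1}^1e^{A\tilde t}d\tilde t\le CN$ gives $\Phi(y)-\Phi_A(\tilde y)=o(N)$. Both functions are bounded by $CN$, so the same holds in $L^2$. Lemma A.1 now gives the first claim.

For the second claim, multiply $\Phi_A(\tilde y)$ by a smooth cutoff that vanishes for $|\theta|<\epsilon$ and equals 1 for $|\theta|>2\epsilon$. This changes the function by at most $C\epsilon^{1/2}N$ in $L^2$. The product has $\theta$-derivative at most $C_\epsilon mN$, so its Fourier coefficients beyond $L$ have $\ell^2$ norm at most $C_\epsilon mN/L=o(N)$. Let $\epsilon\downarrow0$. ∎

### A.2 Proof of Theorem 2: Upper Bound

Normalize so that $\|c_0\|_2=1$. Here $e^{-\pi m/2}=n^{-1/2}$ and $N^2\asymp V(A_n)$.

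*Bias.* Put

$$\nu_j=2\kappa_j\operatorname{cov}(X_0,Z_{j,0})=\sum_k\frac{2\kappa_j}{\kappa_j+\kappa_k}Ec_0^{jk}.$$

By symmetry, $\sum\nu_j=Ec_0$ and $\sum|\nu_j|\le B$. Because $\operatorname{cov}(X_0,X_{l\Delta})=\sum_j\nu_ju_j^l/(2\kappa_j)$ for $l\ge0$,

$$E\hat c=\sum_j\frac{\nu_j}{g(u_j)}\Big\{1-\frac{1-u_j}2\sum_{l\ge1}(1-l/n)_+\,\Omega_lu_j^{l-1}\Big\}.$$

Without the factor $(1-l/n)_+$, the braces equal $b(u_j)$, since $z-1=2u/(1-u)$. Using $g\ge1$ and $(1-u)u^{l-1}\le1/l$, we obtain

$$|E\hat c-Ec_0|\le C\rho Nn^{-1/2}+C\sum_{l\ge1}\frac{|\Omega_l|}{\max(l,n)}=o(Nn^{-1/2}). \tag{A.4}$$

For the last step, split the sum at $l=\sqrt n$ and apply the Cauchy–Schwarz inequality with Theorem 1(a) and (c).

*Decomposition.* We have $n\Delta\hat c=D^T\mathbf TD$, where $\mathbf T$ is the $n\times n$ Toeplitz matrix with symbol $\Phi$. It has unit diagonal and norm at most $CN$. Define vectors $e(t)$ and $r_j(t)$ in $\mathbb R^n$ by

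$$e_i(t)=1\{(i-1)\Delta<t\le i\Delta\},\qquad r_j(t)=\int_t^\infty\kappa_j\exp\{-\kappa_j(v-t)\}\,e(v)\,dv.$$

Then $D=\sum_j\int(e-r_j)\,dM_j$. Put $M=\sum_jM_j$ and

$$q(v,t)=e(v)^T\mathbf Te(t),\qquad q_{jk}(v,t)=(e-r_j)(v)^T\,\mathbf T\,(e-r_k)(t)-q(v,t).$$

Itô's formula gives $n\Delta(\hat c-\bar c)=R_1+R_2+R_3$, where

$$R_1=\sum_{j,k}\int q_{jk}(t,t)c_t^{jk}\,dt,\quad R_2=2\sum_{j,k}\iint_{v<t}q_{jk}\,dM_{j,v}\,dM_{k,t},\quad R_3=2\iint_{v<t}q\,dM_v\,dM_t.$$

We show that $ER_1^2$ and $ER_2^2$ are $o(n\Delta^2N^2)$, and then evaluate $R_3$.

*The term $R_1$.* Its mean is $n\Delta(E\hat c-Ec_0)$, which is controlled by (A.4). By (V2), its variance is at most $B^2\max_{j,k}\int q_{jk}(t,t)^2dt$.

The entries of $r_j(t)$ lie in $[0,\kappa_j\Delta]$, sum to at most 1, and have total variation at most $C\Delta$. Their Fourier transform is therefore bounded by $\min(1,C\Delta/|\theta|)$. Thus $|q_{jk}(t,t)|\le CN\Delta\log(1/\Delta)$ on $(0,n\Delta]$.

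For $t\le0$ we have $r_j(t)=\exp(\kappa_jt)r_j(0)$, and so

$$|q_{jk}(t,t)|\le CN\Delta(\kappa_j\kappa_k)^{1/2}\exp\{(\kappa_j+\kappa_k)t\}.$$

For $t>n\Delta$ the function vanishes. Hence

$$\operatorname{var}R_1\le CN^2\{n\Delta^3\log^2(1/\Delta)+\Delta^2\}=o(n\Delta^2N^2).$$

*The term $R_2$.* For deterministic kernels $f_{jk}$,

$$E\Big(\sum_{j,k}\iint_{v<t}f_{jk}\,dM_{j,v}\,dM_{k,t}\Big)^2\le C\max_{j,k}\iint f_{jk}^2. \tag{A.5}$$

Indeed, let $F_k(t)=\sum_j\int_{v<t}f_{jk}(v,t)\,dM_{j,v}$. The left side equals $\sum_{k,k'}\int E(c_t^{kk'}F_kF_{k'})\,dt$, which is at most $B\max_k\int\|F_k(t)\|_4^2\,dt$. The Burkholder–Davis–Gundy and Minkowski inequalities give

$$\|F_k(t)\|_4^2\le C\sum_{j,j'}\|c_0^{jj'}\|_2\int|f_{jk}f_{j'k}|\,dv,$$

and (V1) yields (A.5).

Regarded as maps from $\mathbb R^n$ to $L^2(\mathbb R)$, both $e$ and $r_j$ have operator norm at most $\Delta^{1/2}$. The squared Hilbert–Schmidt norm of $r_j$ is at most $nK\Delta^2$. Thus $\iint q_{jk}^2\le Cn\Delta^3N^2$, as required.

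*The term $R_3$.* With $F_t=\int_0^tq(v,t)\,dM_v$, we have $ER_3^2=4\int_0^{n\Delta}E(c_tF_t^2)\,dt$ and $\|F_t\|_4^2\le C\Delta N^2$.

Let $\mathcal K$ be the operator with kernel $q(v,t)1\{v<t\}$. It is the sum of a block-diagonal operator of norm at most $\Delta$ and a Toeplitz part with symbol $\Delta(\Omega-1)/2$. Hence $\|\mathcal K\|\le C\Delta N$.

Let $L=\lceil\min(n,1/\Delta)^{1/2}\rceil$. Cut $(0,n\Delta]$ into at most $2n/L$ blocks, each made of at most $L$ sampling intervals. For a block $\mathcal I$ of $L'$ intervals, let $a$ be the kernel of $\mathcal K^*1_{\mathcal I}\mathcal K$. Then

$$\int a(v,v)\,dv=\|1_{\mathcal I}\mathcal K\|_{HS}^2\le\tfrac12L'\Delta^2\langle\Phi^2\rangle,\qquad \iint a^2\le CL\Delta^4N^4.$$

By Itô's formula,

$$\int_{\mathcal I}F_t^2\,dt=\int a(v,v)c_v\,dv+2\iint_{v<v'}a\,dM_v\,dM_{v'}.$$

By (A.5), this variable has $L^2$ norm at most $\frac12L'\Delta^2\langle\Phi^2\rangle+CL^{1/2}\Delta^2N^2$. Replace $c_t$ by its value at the left end of $\mathcal I$ and use (V3) and the Cauchy–Schwarz inequality. This gives

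$$\int_{\mathcal I}E(c_tF_t^2)\,dt\le\tfrac12L'\Delta^2\langle\Phi^2\rangle+C\Delta^2N^2\{L^{1/2}+L(L\Delta)^H\}.$$

Since $L\to\infty$ and $L\Delta\to0$, summing over blocks and applying Theorem 1(c) gives $ER_3^2\le2n\Delta^2V(A_n)\{1+o(1)\}$. All bounds are uniform over $\mathcal P$. ∎

### A.3 Proof of Theorem 2: Lower Bound

We use the van Trees inequality (Gill and Levit 1995) with a squared-cosine prior, in the following form. Let $|\vartheta|\le\vartheta_0$ index a smooth family of nonsingular Gaussian laws with Fisher information at most $I_*$. If a target has $\vartheta$-derivative at least $t_*>0$ throughout, then every estimator has maximal mean squared error at least

$$t_*^2\big/\big(I_*+\pi^2/\vartheta_0^2\big). \tag{A.6}$$

*Gaussian models.* Take independent factors with constant $c^{jj}=\nu_j$ and a fixed $\alpha$. These models belong to $\mathcal P$. Put $w_j=\tanh(\kappa_j\Delta/2)$ and $\tilde\nu_j=\nu_jw_j/\operatorname{artanh}w_j$. The spectral density $f$ of $D_i/\sqrt\Delta$, normalized so that $\langle f\rangle$ is the variance, and the target $c=\sum\nu_j$ are

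$$f(y)=\sum_j\frac{\tilde\nu_j}{1+w_j^2y^2},\qquad c=\int_0^1f(\mathrm it)\,dt. \tag{A.7}$$

We have $f\le c$ and $\langle f\rangle=\sum\nu_j/g(u_j)\ge c(1-K\Delta/2)$. The sampled levels have spectral density $f_X=\Delta f/|1-u|^2$. For the moment, we also allow integrals in place of the sums.

*Information.* Let a dot denote a $\vartheta$-derivative. The Fisher information $I_n$ of $(X_0,\ldots,X_{n\Delta})$ satisfies

$$2I_n\le n\langle(\dot f/f)^2\rangle+(1+nK\Delta/2)\sup(\dot f/f)^2. \tag{A.8}$$

To prove this, let $P_0,\ldots,P_n$ be the orthonormal polynomials in $u$ for the weight $f_X$. Put $\mathcal D=f_X\sum|P_i|^2$, so that $\langle\mathcal D\rangle=n+1$. If $\Sigma$ is the covariance matrix of the sample, Bessel's inequality gives

$$2I_n=\operatorname{tr}(\Sigma^{-1}\dot\Sigma)^2=\sum_{i,k}\big|\langle(\dot f/f)P_i\bar P_kf_X\rangle\big|^2\le\langle(\dot f/f)^2\mathcal D\rangle.$$

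Every polynomial $P$ of degree at most $n$ satisfies $|P(u_0)|^2\le\langle|P|^2f_X\rangle\sum|P_i(u_0)|^2$. Choosing $P(u)=(1-u)\sum_{i<n}(u\bar u_0)^i$ and using $f\le c$ shows that $\mathcal D\ge nf/c$. The nonnegative remainder $\mathcal D-nf/c$ has average at most $1+nK\Delta/2$, and (A.8) follows.

*A least favorable family.* Write $v=\operatorname{arsinh}(\rho y)=\beta\tilde y$. Index additional factors by $r\in\mathbb R$, with $w(r)=\rho\operatorname{sech}r$ and $\tilde\nu(dr)=\phi(r)\operatorname{sech}r\,dr$ for an even function $\phi$. Since $\cosh^2r+\sinh^2v=\cosh(r+v)\cosh(r-v)$, their contribution to $f$ is

$$\int\frac{\phi(r)\cosh r}{\cosh^2r+\sinh^2v}\,dr=\operatorname{sech}v\cdot(\operatorname{sech}*\phi)(v). \tag{A.9}$$

For any order $m\ge0$, put $A=m\beta$ and define

$$\Psi(v)=e^{-v^2}\int\cos(av/\beta)\,\eta_A(da),\qquad \phi_1(r)=\frac{\Psi(r+\mathrm i\pi/2)+\Psi(r-\mathrm i\pi/2)}{2\pi}.$$

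The function $\phi_1$ is real and even, and $|\phi_1(r)|\le C_1Ne^{\pi m/2}e^{-r^2}$. The Fourier transform of $\operatorname{sech}$ is $\pi\operatorname{sech}(\pi\xi/2)$, so $\operatorname{sech}*\phi_1=\Psi$.

Fix $\varepsilon\in(0,1]$. Our family consists of one factor with speed $\kappa_1$ and $\tilde\nu_1=1$, together with the mixture given by

$$\phi(r)=\varepsilon e^{-r^2}+\vartheta\phi_1(r),\qquad |\vartheta|\le\vartheta_0=\frac{\varepsilon e^{-\pi m/2}}{C_1N}. \tag{A.10}$$

Then $0\le\phi\le2\varepsilon e^{-r^2}$. The first factor ensures that $f\ge\operatorname{sech}^2v$, and (A.9) gives $\dot f=\Psi(v)\operatorname{sech}v$. Since $\cosh v\le e^{v^2}$,

$$|\dot f/f|\le|\Phi_A(\tilde y)|\le CN. \tag{A.11}$$

The formula for $\dot f$ extends analytically to $|y|<1/\rho$. Substituting $\rho t=\sin(\beta\tilde t)$ in (A.7) gives

$$\dot c=\frac\beta\rho\int_0^1e^{\beta^2\tilde t^2}\int\cosh(a\tilde t)\,\eta_A(da)\,d\tilde t\ \ge\ \int S\,d\eta_A=V(A). \tag{A.12}$$

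*Finitely many factors.* The mixture contributes

$$\frac\Delta{4\rho}\int\phi(r)\Big\{\frac{1-w(r)}{1+w(r)}\Big\}^l\,dr \tag{A.13}$$

to the autocovariance of $X$ at lag $l$. Replace the integral over $r$ by finite Riemann sums on increasingly long and fine grids. For fixed $n$ and $\Delta$, both $\Sigma$ and $c$ are affine in $\vartheta$, and their coefficients converge. The information and the derivative of the target therefore converge uniformly in $\vartheta$. Hence the bound (A.6) for the mixture also bounds the supremum of the risk over models with finite $d$.

*Conclusion.* Take $m=\pi^{-1}\log n-\ell_n$, where $\ell_n=\min(\pi^{-1}\log n,\Delta^{-1/2})$. Then $\ell_n\to\infty$ and $A_n-A=\ell_n\beta\to0$. Since $V'/V$ is bounded, $V(A)\sim V(A_n)$.

By (A.8), (A.11), and Lemma A.1, $I_n\le\frac12nV(A)\{1+o(1)\}$. By (A.10), $\vartheta_0^{-2}=o\{nV(A)\}$. Therefore (A.6) and (A.12) bound the maximal mean squared error below by $2V(A_n)\{1+o(1)\}/n$.

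For small $\Delta$, the additional factors have total variance rate at most $4\varepsilon$, while $1\le\nu_1\le1+o(1)$. If $\varepsilon\le\varepsilon_0/4$, the models lie in the class of part (b), and $c^2\le(1+4\varepsilon)^2+o(1)$. Letting $\varepsilon\downarrow0$ proves the lower bound in both parts. ∎

### A.4 Proof of Theorem 3: Upper Bound

For a function $\varphi$ that is constant on each side of $I$, put $\|\varphi\|_*=(\int_I\varphi^2)^{1/2}+\sup_{I^c}|\varphi|$.

**Lemma A.2.** Under (F1)–(F3), for finitely many such functions $\varphi_l$,

$$\operatorname{var}\Big\{\sum_{i=1}^{n'}\sum_{l\ge0}\varphi_l(X_{i\Delta})D_{i+l+1}\Big\}\le Cn\sum_l\|\varphi_l\|_*^2.$$

*Proof.* The means of the $\varphi_l$ contribute the telescoped sum $\sum_lE\varphi_l(X_0)\,(U_{n'+l+1}-U_{l+1})$. Its variance is at most $C\sum\|\varphi_l\|_*^2$, because (F2) bounds the spectral density of $U$. We may therefore assume that the $\varphi_l$ are centered. After summation by parts in $l$, it suffices to treat the sum of

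$$T_i=\sum_{l\ge0}\varphi_l(X_{i\Delta})U_{i+l}.$$

We have $ET_0^2\le C\sum\|\varphi_l\|_*^2$. This follows from (F3) on $\{X_0\in I\}$ and from the bounded spectral density on the two remaining events.

Let $i\ge1$ and $k=i+l'$, and consider the four centered variables $\varphi_l(X_0)$, $U_l$, $\varphi_{l'}(X_{i\Delta})$, and $U_k$. By (F3), any product of at most three of them has $L^2$ norm at most $C$ times the product of the $*$-norms of the functions it contains.

Their times are split into two groups by a gap of at least $\max(l,k)/3$. The fourth cumulant would vanish if these groups were independent, and (F2) bounds the change in each moment when they are made independent. Put $\varpi(i)=(1+|i|)^{-3}$. Adding the two products of covariances to the cumulant gives

$$\big|\operatorname{cov}\{\varphi_l(X_0)U_l,\ \varphi_{l'}(X_{i\Delta})U_k\}\big|\le C\|\varphi_l\|_*\|\varphi_{l'}\|_*\{\varpi(\max(l,k))+\varpi(i)\varpi(k-l)+\varpi(k)\varpi(i-l)\}.$$

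The last factor has bounded sum over $(i,l')$ for each $l$, and over $(i,l)$ for each $l'$. Schur's test gives $\sum_{i\ge1}|\operatorname{cov}(T_0,T_i)|\le C\sum\|\varphi_l\|_*^2$. ∎

By Theorem 1(a) and the Cauchy–Schwarz inequality,

$$(1-u)\Big|\sum_{l\ge n'}b_lu^l\Big|\le CN_m(1-u)^{1/2}u^{n'}\le CN_mn^{-1/2}.$$

Hence (4) and Theorem 1(b) give

$$[E\{Y_i(m)\mid X_{i\Delta}=x\}-\mu(x)]\,p(x)=\sum_j\epsilon_j\zeta_j(x),\qquad |\epsilon_j|\le CN_m(e^{-\pi m/2}+n^{-1/2}). \tag{A.14}$$

By (8), (A.14), (F1), and Lemma A.2, the product $\hat\sigma^2\hat p$ estimates $\sigma^2(x_0)p(x_0)$ with mean squared error at most $CN_m^2/n$, where $m=\pi^{-1}\log n$. This is of order $n^{-\omega}/\log^2n$.

For $\hat\mu\hat p$, apply Lemma A.2 with $\varphi_l=\sum_kb_l(m_k)\chi_k$. Since $\int|\chi_k\chi_{k'}|\le C2^{-|k-k'|/2}(h_kh_{k'})^{-1/2}$,

$$\operatorname{var}(\hat\mu\hat p)\le C\sum_k\frac{N_{m_k}^2}{nh_k}. \tag{A.15}$$

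Since $|\int\chi_k\zeta_j|\le Ch_k^s\|\zeta_j\|_{(s)}$, its bias is at most

$$Ch_{k_n}^s+C\sum_kh_k^sN_{m_k}e^{-\pi m_k/2}+C\sum_kh_k^sN_{m_k}n^{-1/2}. \tag{A.16}$$

The square of the last sum is bounded by a multiple of the right side of (A.15).

Put $\lambda_k=1+\log\Lambda_k\asymp1+k_n-k$, $\delta=s-\omega(2s+1)/2$, and $t_k=n^{-\omega/2}h_k^\delta/\lambda_k$. If $\delta\ne0$, the $k$th terms of (A.15) and of the first sum in (A.16) have orders $t_k^2$ and $t_k$.

- If $\delta>0$, then $\sum t_k\le Cn^{-\omega/2}/\log n$.
- If $\delta<0$, then $\sum t_k\le Cn^{-s/(2s+1)}$.
- If $\delta=0$, the modified orders give terms of sizes $n^{-\omega}\lambda_k^{-1-\omega}$ and $n^{-\omega/2}\lambda_k^{-1-\omega/2}$. Both series converge, and $n^{-\omega}=n^{-2s/(2s+1)}$.

Finally, (F1) and (F2) give $E\{\hat p-p(x_0)\}^2\le Cn^{-2s/(2s+1)}$. Because $\hat p\ge1/B$ and the targets are bounded, division by $\hat p$ preserves the stated rate. ∎

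### A.5 Proof of Theorem 3: Lower Bound

*The term $n^{-\omega}/\log^2n$.* Use the family (A.10) with $\varepsilon=1$, $\kappa_1=K$, $m=\pi^{-1}\log n$, and $\alpha=x_0-1$. By (A.13), its autocovariances $\gamma_l$ are at most $Cl^{-4}$, uniformly over the Riemann approximations. The spectral density $f_X$ is bounded above, and the first factor bounds it away from 0.

For Gaussian sequences, the maximal correlation equals the maximal correlation between linear combinations (Kolmogorov and Rozanov 1960). The latter is at most $\sum_{k\ge l}\gamma_k/\min f_X$, which gives (F2). Gaussian conditioning gives (F3). It also gives (F1), since $\zeta_j(x)=\operatorname{var}(Z_{j,0})(x-\alpha)p(x)/\gamma_0$.

Here $\sigma^2(x_0)=c$ and $-\mu(x_0)=c/(2\gamma_0)$. By (A.11) and (A.12), $|\dot\gamma_0|\le CN$ and $\dot c\ge N^2/C$. Since $N\to\infty$, both targets eventually have derivative at least $N^2/C$. Also $I_n+\vartheta_0^{-2}\le CnN^2$. Thus (A.6) gives a lower bound of order $N^2/n\asymp n^{-\omega}/\log^2n$.

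*The term $n^{-2s/(2s+1)}$.* We use linear-drift diffusions with prescribed marginals, as in Bibby, Skovgaard, and Sørensen (2005). Let $\Pi$ be a centered law on $[-4,4]$ with a density bounded above and away from 0, plus possibly an atom at 0. Put $a(z)=-\kappa\int_{-4}^zv\,\Pi(dv)$.

The diffusion with generator $(d/d\Pi)(a\,d/dz)$ has inaccessible boundaries and is reversible under $\Pi$. It has drift $-\kappa z$ and bounded variance rate $2a\,dz/d\Pi$. An atom is a sticky point. The spectral gap is $\kappa$, because the eigenfunction $z$ is monotone.

Let $\pi_0$ be the uniform density on $[-4,4]$. With $h=n^{-1/(2s+1)}$, let

$$\pi_1(z)=\pi_0(z)+h^s\xi\{(z-2)/h\},$$

where $\xi$ is smooth and supported in $[-1,1]$, $\xi(0)=1$, and $\int\xi=\int v\xi(v)\,dv=0$. Under hypothesis $\iota\in\{0,1\}$, let $Z_1$ have marginal $\pi_\iota$ and speed $K$. Let $Z_2$ be independent of $Z_1$, with marginal $\frac12\delta_0+\frac12\pi_0$ and speed $K/2$. Translate so that $\alpha=0$ and $x_0=2$.

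Then $p=\frac12\pi_\iota+\frac12\pi_\iota*\pi_0$. On $I=[1,3]$, the functions $\pi_\iota*\pi_0$ and $\zeta_2(x)=\frac1{128}\int_{x-4}^4v\,dv>0$ are polynomials that do not depend on $\iota$. Also $\zeta_1=xp-\zeta_2$, so (F1) holds.

The two values of $p(x_0)$ differ by $h^s/2$. We have $\mu(x)=-Kx+K\zeta_2(x)/\{2p(x)\}$. The right side of (8) at $x_0$ is positive under $\iota=0$ and changes by only $O(h^{s+1})$. Both targets are therefore separated by a multiple of $h^s$.

To compare the two laws, we follow the Hilbert–Schmidt argument of Gobet et al. (2004). Write $\Pi_\iota$ for the distribution function of $\pi_\iota$. Let $\mathcal G_\iota$ be the inverse of minus the generator of $Z_1$ on centered functions, extended by 0 on constants and transferred to $L^2(dz)$. Its kernel is $\{\pi_\iota(z)\pi_\iota(z')\}^{1/2}\Gamma_\iota(z,z')$, where

$$\Gamma_\iota(z,z')=\int_{-4}^4\frac{[1\{z\le v\}-\Pi_\iota(v)]\,[1\{z'\le v\}-\Pi_\iota(v)]}{a_\iota(v)}\,dv.$$

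Since $a_\iota(v)\asymp4-|v|$, we have $|\Gamma_\iota(z,z')|\le C\log\{8/(4-|z'|)\}$. The rows of the kernel are thus bounded in $L^2$. The functions $\Pi_\iota$ and $a_\iota$ change only on $[2-h,2+h]$, so $|\Gamma_1-\Gamma_0|\le Ch^{s+1}$. It follows that

$$\|\mathcal G_1-\mathcal G_0\|_{HS}^2\le Ch^{2s+1}.$$

The transferred transition operator at lag $i$ is $\sqrt{\pi_\iota}\otimes\sqrt{\pi_\iota}+F_i(\mathcal G_\iota)$, where $F_i(t)=e^{-i\Delta/t}$ and $F_i(0)=0$. Since $F_i(t)\le Ct^2$, the row bound shows that all transition densities are uniformly bounded. Adding the independent $Z_2$ preserves the bound on the joint densities.

The remaining parts of (F3) follow because the factors are bounded and, by (2), $|E(U_lU_{l'}\mid X_0)|\le Ce^{-K\Delta|l-l'|/2}$ for $l,l'\ge0$. The spectral gaps give (F2). Both models therefore lie in $\mathcal Q$.

The function $F_1$ is Lipschitz. Expanding in the eigenbases of the two operators gives

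$$\|F_1(\mathcal G_1)-F_1(\mathcal G_0)\|_{HS}\le C\|\mathcal G_1-\mathcal G_0\|_{HS}.$$

The one-step transition densities of $Z_1$ thus have squared $L^2$ distance at most $Ch^{2s+1}$. Under $\iota=0$, the process $Z_1$ is a coordinate of a Brownian motion on a two-dimensional sphere, so its transition density is bounded away from 0. The Kullback–Leibler divergence between the two sampled laws of $Z_1$, and hence of $X$, is therefore at most $Cnh^{2s+1}=C$. Le Cam's two-point bound gives a risk of order at least $h^{2s}$.

Finally, (10) is the inequality $\omega\ge2s/(2s+1)$. ∎
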